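# OPTIMAL CONTROL OF THE STATIONARY NAVIER–STOKES EQUATIONS: A SHARP THRESHOLD FOR MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the stationary Navier–Stokes equations with viscosity $\nu$ under the constraint $a\le\varepsilon u+y\le b$, in a smooth bounded domain of dimension $d\in\{2,3\}$. Let $\varepsilon\nu$ be small and $2\le p<\infty$. If the bounds, measured in $L^p$, and the boundary data lie below a small multiple of $(\nu/\varepsilon)^{1/2}(\varepsilon\nu)^{d/(2p)}$, then every local solution has Lagrange multipliers and the admissible set is homeomorphic to a convex set. This threshold is sharp up to a constant: we construct smooth bounds $a<b$ of this order, and an open set of desired states, for which no global solution has multipliers. We also construct smooth bounds of maximum norm $O(\sqrt{\nu/\varepsilon})$ for which there are at least $\exp(c(\varepsilon\nu)^{-d/2})$ local solutions. If at most one component is bounded from both sides, multipliers exist without any smallness condition.

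**Key words.** Optimal control, Navier–Stokes equations, Lavrentiev regularization, Lagrange multipliers, nonuniqueness.

**AMS subject classifications.** 49K20, 76D05, 35Q30.

## 1. Introduction

We consider the problem

$$
(\mathcal P)\qquad
\begin{cases}
\min\ J(y,u)=\frac12\|y-z_d\|_2^2+\frac\alpha2\|u\|_2^2\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\
y|_{\partial\Omega}=g,\\
a\le\varepsilon u+y\le b\quad\text{a.e.},
\end{cases}
$$

with $\alpha,\varepsilon,\nu>0$. The last line is the Lavrentiev regularization [10] of the state constraint $a\le y\le b$.

De los Reyes and Tröltzsch [4] obtained $L^2$ multipliers for $(\mathcal P)$ by taking $v=\varepsilon u+y$ as a new control. Their second order theory rests on the same substitution. They assume that the optimal control lies in an $L^2$ ball of radius $O(\nu^2)$, which is a restriction to small Reynolds numbers, while their computations reach Reynolds number 1000. We ask how far this assumption can be relaxed.

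Regular multipliers for mixed constraints are also known for semilinear elliptic equations [12]. In flow control, smallness is often replaced by the assumption that the linearization is invertible [3]. Without such an assumption, conditions of Fritz John type are available for multistate problems [1, 2]. We know of no earlier quantitative threshold for $(\mathcal P)$, and of no example in which its multipliers fail to exist.

We show that, for small $\varepsilon\nu$, the threshold is
$$m_p:=(\nu/\varepsilon)^{1/2}(\varepsilon\nu)^{d/(2p)}.$$
It is sharp up to a constant for the $L^p$ norm of the bounds, $2\le p<\infty$, and for the maximum norm of the optimal state, with $m_\infty=\sqrt{\nu/\varepsilon}$. For $g=0$ and bounds of order one, the critical size of $\varepsilon$ is therefore $\nu^{1+o(1)}$. When $\varepsilon$ is a large fixed multiple of $\nu$, the admissible set can have $\exp(c\nu^{-d})$ components, although for $\varepsilon=0$ the admissible states form a convex set. The examples exist in every smooth bounded domain. Their bounds form a narrow band around a smooth solenoidal field, and we make no claim about constant bounds.

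The examples require a localized flow of Leray–Schauder index $-1$. Classical nonuniqueness results such as [14] depend on a special geometry. We use instead a rigorous form of the anisotropic kinetic alpha effect of Frisch, She and Sulem [7]. The transversality argument in Section 5 follows ideas of [6, 13]. Superposing distant copies of a localized flow, as in Section 6, is also a known device. Kostianko, Ilyin, Stone and Zelik [8] use it to produce one planar equilibrium with many unstable directions, whereas we need many equilibria for one force.

Section 2 introduces the scaling, and Section 3 gives sufficient conditions for multipliers. Section 4 constructs the flow of negative index. Sections 5 and 6 contain the two examples.

## 2. Problem statement and scaling

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded $C^\infty$ domain with $0\in\Omega$. Let $z_d\in\mathbf L^2(\Omega)$, and let $g$ be the trace of a smooth solenoidal field $\hat y$, with $\hat y=0$ if $g=0$. The bounds satisfy $a\le b$. Each $a_i$ is in $L^2(\Omega)$ or identically $-\infty$, and each $b_i$ is in $L^2(\Omega)$ or identically $+\infty$.

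We put $Q=\{v\in\mathbf L^2(\Omega):a\le v\le b\}$, and write $Q(v^0,\delta)$ when $a_i=v_i^0-\delta$ and $b_i=v_i^0+\delta$. The set $\mathcal T_{ad}$ of admissible pairs $(y,u)$ carries the topology of $\mathbf H^1\times\mathbf L^2$, to which local solutions refer.

For a domain $D$, let $\mathcal V(D)$ denote the smooth, compactly supported solenoidal fields. Their closure in $\mathbf H^1(D)$ is $V(D)$, with the full $H^1$ inner product. We write $(\cdot,\cdot)$ for the $L^2$ product, $c(y,w,\phi)=((y\cdot\nabla)w,\phi)$, and $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}$.

An admissible pair $(y,u)$ *has multipliers* if there are $\lambda\in V(\Omega)$ and $\mu\in\mathbf L^2(\Omega)$ such that

$$
\begin{aligned}
&\nu(\nabla\lambda,\nabla w)+c(y,w,\lambda)+c(w,y,\lambda)=(z_d-y-\mu,w)\quad\forall w\in V(\Omega),\\
&\lambda-\alpha u=\varepsilon\mu,\qquad (\mu,v-\varepsilon u-y)\le0\quad\forall v\in Q.
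\end{aligned}\tag{2.1}
$$

This is the optimality system of [4, Theorem 3.2], with $\mu=\mu_b-\mu_a$.

Put $\ell=\sqrt{\varepsilon\nu}$, $D=\Omega/\ell$, and
$$y(x)=m_\infty Y(x/\ell),\qquad (\varepsilon u+y)(x)=m_\infty f(x/\ell).$$
Then $\|\varepsilon u+y\|_p=m_p\|f\|_p$, and the state equation becomes
$$Y-\Delta Y+(Y\cdot\nabla)Y+\nabla\pi=f,\qquad\operatorname{div}Y=0\quad\text{in }D.\tag{2.2}$$

For this $D$, and also for $D=\mathbb R^d$, define $R_Df,\ G_DM\in V(D)$ by
$$(R_Df,w)_{H^1}=(f,w),\qquad(G_DM,w)_{H^1}=-(M,\nabla w)\qquad\forall w\in V(D).$$
We omit the subscript when $D=\mathbb R^d$. Thus $G=(1-\Delta)^{-1}\mathbb P\operatorname{div}$, where $\mathbb P$ is the Leray projection. After scaling, the Stokes resolvent estimate in $\Omega$ [5] reads
$$\|R_Df\|_{W^{2,p}(D)}\le C(\Omega,p)\|f\|_{L^p(D)},\qquad 1<p<\infty,\quad\ell\le1.\tag{2.3}$$
The Sobolev constants of $D$ are also uniform for $\ell\le1$, by the cone condition.

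For $g=0$, equation (2.2) is equivalent to
$$F_D(Y):=Y+G_D(Y\otimes Y)=R_Df.\tag{2.4}$$
The derivative $F_D'(Y)$ is a compact perturbation of the identity on $V(D)$. We call $Y$ *regular* if $F'_D(Y)$ is invertible. The Leray–Schauder index $\pm1$ of an invertible operator of this type is denoted by $\operatorname{ind}$. It is multiplicative and locally constant.

**Lemma 2.1.** *The map $F_D:V(D)\to V(D)$ is proper, and $\|Y\|_{H^1}\le\|F_D(Y)\|_{H^1}$.*

*Proof.* We have $(F_D(Y),Y)_{H^1}=\|Y\|_{H^1}^2$, which gives the estimate. If $F_D(Y_k)\to h$, a subsequence of $Y_k$ converges weakly to some $Y$. Testing with $\mathcal V(D)$ gives $F_D(Y)=h$. Then $\|Y_k\|_{H^1}^2\to(h,Y)_{H^1}=\|Y\|_{H^1}^2$, so the convergence is strong. □

For bounded $D$, the operator $R_D:\mathbf L^2(D)\to V(D)$ is compact. Hence, for $g=0$ and finite bounds, the admissible states form a compact set. Moreover, $J$ attains its minimum over the admissible pairs whose state lies in a given closed set, provided there is such a pair.

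## 3. First-order necessary optimality conditions

**Theorem 3.1.** *A local solution $(y^*,u^*)$ of $(\mathcal P)$ has multipliers in each of the following cases.*

1. *At most one component is bounded from both sides.*
2. *$\|y^*\|_\infty<2m_\infty$.*
3. *$\varepsilon\nu\le1$ and $\|a\|_p+\|b\|_p+\|\hat y\|_{W^{2,p}}\le c_p\,m_p$ for some $2\le p<\infty$, where $c_p>0$ depends only on $\Omega$ and $p$.*

*In case 3, the map $(y,u)\mapsto\varepsilon u+y$ is a homeomorphism of $\mathcal T_{ad}$ onto $Q$.*

*Proof.* Write $V=V(\Omega)$ and $v^*=\varepsilon u^*+y^*$. We minimize $J(y,(v-y)/\varepsilon)$ over $(\hat y+V)\times Q$ subject to
$$e(y,v):=\varepsilon\nu(\nabla y,\nabla\cdot)+\varepsilon c(y,y,\cdot)+(y-v,\cdot)=0\quad\text{in }V'.$$
The operator $\mathcal L=e_y(y^*,v^*)$ is Fredholm of index zero. Suppose that
$$\mathcal LV-\operatorname{cone}(Q-v^*)=V'.\tag{3.1}$$
Then the multiplier theorem of [15] gives $\xi\in V$ with
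$$(y^*-z_d-\alpha u^*/\varepsilon,w)+\langle\mathcal Lw,\xi\rangle=0,\qquad(\alpha u^*/\varepsilon-\xi,v-v^*)\ge0$$
for all $w\in V$ and $v\in Q$. The pair $\lambda=\varepsilon\xi$, $\mu=\xi-\alpha u^*/\varepsilon$ satisfies (2.1). It remains to verify (3.1).

*Case 1.* If (3.1) fails, the image of the cone in the finite dimensional space $V'/\mathcal LV$ lies in a half-space. Hence some $\xi\in V\setminus\{0\}$ satisfies $(\xi,v-v^*)\le0$ on $Q$. If the $i$th component has an infinite bound, then $\xi_i$ has one sign. Since $\int\xi_i=\int\xi\cdot\nabla x_i=0$, it vanishes. For the remaining component, $\operatorname{div}\xi=0$ gives $\partial_j\xi_j=0$, and the boundary condition gives $\xi_j=0$. This is a contradiction.

*Case 2.* From $|c(w,y^*,w)|\le\|y^*\|_\infty\|w\|_2\|\nabla w\|_2$ we obtain
$$\langle\mathcal Lw,w\rangle\ge\Big(1-\frac{\|y^*\|_\infty}{2m_\infty}\Big)\big(\varepsilon\nu\|\nabla w\|_2^2+\|w\|_2^2\big).$$
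So $\mathcal L$ is onto.

*Case 3.* For $v\in Q$, the scaled data satisfy $\|f\|_p+\|\hat Y\|_{W^{2,p}}\le Cc_p$. We use (2.3) and $W^{2,p}(D)\subset L^\infty(D)$. For small $c_p$, the map
$$Y\mapsto\hat Y+R_D\big(f-\hat Y+\Delta\hat Y-(Y\cdot\nabla)Y\big)$$
is a contraction on a small ball of $\mathbf W^{2,p}(D)$. Its fixed point solves (2.2) and satisfies $\|Y\|_\infty\le1$.

Let $Y+w$, with $w\in V(D)$, be any solution for a force $\tilde f$. Testing the difference with $w$ gives $\frac12\|w\|_{H^1}^2\le(\tilde f-f,w)$. Thus the state is unique and depends continuously on $v$, and case 2 applies. □

We record a consequence of (2.1). Let $g=0$ and $\beta=\alpha/\varepsilon^2$, and write $z_d=m_\infty Z_d(\cdot/\ell)$. For $w\in\ker\mathcal L$, the left side of the adjoint equation equals $-(\lambda,w)/\varepsilon$. Therefore $(y-z_d-\alpha u/\varepsilon,w)=0$. In scaled variables, a pair with multipliers satisfies
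$$\big((1+\beta)Y-Z_d-\beta f,\varphi\big)=0\qquad\forall\varphi\in\ker F_D'(Y).\tag{3.2}$$

## 4. A flow of negative index

Let $\mathbb T$ be the space of linear maps from $\mathbb R^d$ to the symmetric $d\times d$ matrices. For $A\in C_0(\mathbb R^d;\mathbb T)$, that is, continuous and vanishing at infinity, put
$$T_Aw=w+G(Aw).$$
This is a compact perturbation of the identity both on $V(\mathbb R^d)$ and on $\mathbf L^2(\mathbb R^d)$. Invertibility and index agree on the two spaces, because $G$ maps $L^2$ into $V(\mathbb R^d)$. The set
$$\mathcal N=\{A:\ T_A\text{ is invertible and }\operatorname{ind}T_A=-1\}$$
is open in the maximum norm.

Adding a *pressure tensor* $w\mapsto(e(x)\cdot w)I$ to $A$ does not change $T_A$. For a vector field $Z$, put $A_Zw=Z\otimes w+w\otimes Z$, so that $F'(Y)=T_{A_Y}$. We first find some $A\in\mathcal N$ and then imitate it by an oscillating solenoidal field.

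**Lemma 4.1.** *The set $\mathcal N$ is not empty.*

*Proof. Step 1: an analytic coefficient with a nontrivial kernel.* Fix a symmetric trace-free matrix $E\ne0$. Put $t=|x|^2$, $q=x\cdot Ex$ and $k=(d+2)/2$. Primes denote derivatives in $t$, and $\equiv$ denotes equality up to a gradient. For every function $h(t)$ we have $hEx\equiv-h'qx$. Define
$$\eta=(1+t)^{-k},\qquad\gamma=d\,\eta+2t\eta'=(d-2t)(1+t)^{-k-1},\qquad\varphi=\gamma Ex-2\eta'qx.$$
Direct computation gives
$$\operatorname{div}\varphi=0,\qquad x\cdot\varphi=d\,\eta q,\qquad\varphi+\nabla(\eta q)=(d+2)(1+t)^{-k-1}Ex.$$
Thus $\varphi\in V(\mathbb R^d)$ and $(1-\Delta)\varphi\equiv\rho(t)Ex$, where $\rho$ is analytic for $t>-1$ and $\rho^{(j)}=O(t^{-k-1-j})$.

For functions $s(t)$ and $\kappa(t)$, let
$$S=s\,(Ex\otimes x+x\otimes Ex)+(s+\kappa)'q\,x\otimes x.$$
Then
$$
\begin{aligned}
\operatorname{div}S&=(2ts'+(d+2)s)Ex+\big[2s+2t(s+\kappa)'+(d+1)(s+\kappa)\big]'qx\\
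&\equiv-(s+2t\kappa'+(d+1)\kappa)Ex.
\end{aligned}
$$
Choose $\kappa=\rho(d/2)e^{d/2-t}$ and $s=\rho-(d+1-2t)\kappa$. Then $(1-\Delta)\varphi+\operatorname{div}S\equiv0$. Also $s(d/2)=0$, so $s/\gamma$ is analytic. Put
$$\tilde w=w+\frac{2\eta'}{d\,\eta}(x\cdot w)x,\qquad A^0w=\frac s\gamma(\tilde w\otimes x+x\otimes\tilde w)+\frac{(s+\kappa)'}{d\,\eta}(x\cdot w)\,x\otimes x.$$
The coefficient $A^0$ is real analytic and $O(|x|^{-1})$. Since $\tilde\varphi=\gamma Ex$, we have $A^0\varphi=S$, and hence $T_{A^0}\varphi=0$.

*Step 2: changing the index.* Let $\varphi_1,\dots,\varphi_n$ and $\lambda_1,\dots,\lambda_n$ be orthonormal bases of $\ker T_{A^0}$ and $(\operatorname{ran}T_{A^0})^\perp$ in $V(\mathbb R^d)$. Applying $\Delta-\nabla\operatorname{div}$ to their equations removes the pressure. The resulting systems have principal part $\Delta^2$ and analytic coefficients, so their solutions are analytic [11]. Consequently, for nonzero $\varphi$ and $\lambda$ in the two spaces, there is a point where neither $\varphi$ nor the symmetric gradient of $\lambda$ vanishes.

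The matrices $M(B)_{ij}=(B\varphi_j,\nabla\lambda_i)$, for $B\in C_0(\mathbb R^d;\mathbb T)$, form a linear space. By concentrating $B$ at a point $x$, we see that this space contains all matrices $\xi\otimes\zeta$ with
$$\xi_i=\Sigma:\nabla\lambda_i(x),\qquad\zeta_j=e\cdot\varphi_j(x),\qquad\Sigma=\Sigma^T,\quad e\in\mathbb R^d.$$
By the preceding paragraph, $\xi$ and $\zeta$ can be chosen simultaneously outside two given proper subspaces. Induction gives bases $(\xi^l)$ and $(\zeta^l)$ of $\mathbb R^n$ with every $\xi^l\otimes\zeta^l$ in the space. Hence there are $B_\pm$ with
$$M(B_\pm)=\pm\xi^1\otimes\zeta^1+\sum_{l\ge2}\xi^l\otimes\zeta^l.$$
These two matrices have nonzero determinants of opposite signs.

Put $Kw=\sum_j(w,\varphi_j)_{H^1}\lambda_j$. For small $\tau>0$, the operator $U=T_{A^0+\tau B_\pm}+K$ is invertible and has the index of $T_{A^0}+K$. Moreover,
$$T_{A^0+\tau B_\pm}=U(I-U^{-1}K),\qquad\det(I-U^{-1}K)=\det\big(-\tau M(B_\pm)+O(\tau^2)\big).$$
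So one of the coefficients $A^0+\tau B_\pm$ belongs to $\mathcal N$. □

A *wave* is a real $\mathbb T$-valued trigonometric polynomial $\Lambda=\sum_k\Lambda_ke^{ik\cdot x}$ whose frequencies are nonzero points of a rotated copy of $\mathbb Z^d$. Let $\langle\cdot\rangle$ denote the mean, and let $G_0=(-\Delta)^{-1}\mathbb P\operatorname{div}$ act on periodic functions. Define $\tau_2,\tau_3\in\mathbb T$ by
$$\tau_2w=-\langle\Lambda G_0\Lambda w\rangle,\qquad\tau_3w=\langle\Lambda G_0\Lambda G_0\Lambda w\rangle,\qquad w\in\mathbb R^d.$$

**Lemma 4.2.** *Let $n=2$, or let $n=3$ and $\tau_2=0$. Let $\theta$ be a real Schwartz function with compactly supported Fourier transform. If $A+\theta^n\tau_n\in\mathcal N$ and $A_N\to A$ in $C_0$, then*
$$B_N:=A_N+N^{1-1/n}\theta\,\Lambda(N\cdot)\in\mathcal N\qquad\text{for large }N.$$

*Proof.* Put $\delta=N^{-1/n}$. Let $\Pi$ be the Fourier projection onto $|\xi|\le N/4$, and let $\Pi'=I-\Pi$. On $L^2$ we have $\|\Pi'G\|\le C/N$, so $\|\Pi'GB_N\|\le C\delta$. The block $\Pi'T_{B_N}\Pi'$ is therefore invertible on $\operatorname{ran}\Pi'$, with index $+1$. By block elimination, $T_{B_N}$ has the invertibility and the index of its Schur complement
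$$I+\sum_{j\ge0}(-1)^j\,\Pi GB_N(\Pi'GB_N)^j\Pi.\tag{4.1}$$
It suffices to show that (4.1) tends to $T_{A+\theta^n\tau_n}$ in the operator norm on $V(\mathbb R^d)$.

The terms with $j\ge n$ sum to $O(N\delta^{n+1})=O(\delta)$. For $j=0$, the oscillating part vanishes by its Fourier support, and $\Pi GA_N\Pi\to GA$ by compactness. For $1\le j<n$, every product containing a factor $A_N$ is $O(\delta^j)$.

Expand the remaining products into frequencies $k_0,\dots,k_j$, and put $s_i=k_0+\dots+k_i$. After the multiplication with frequency $k_i$, the Fourier support lies within distance $N/2$ of $Ns_i$. Hence a product survives only if $s_j=0$. Since $j\le2$, we then have $s_i\ne0$ for $i<j$, so each $\Pi'$ acts as the identity. The symbols of $G$ and $G_0$ satisfy
$$|N\widehat G(Ns_i+\xi)-\widehat G_0(s_i)|\le C(1+|\xi|)/N,\qquad|\xi|\le N/2.$$
Replace the symbols one at a time. Multiplication by $\theta$ is bounded on $H^1$ and on $L^2$, so the surviving products contribute
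$$N\delta^{j+1}\big[\Pi G(\theta^{j+1}\tau_{j+1}\Pi w)+O(N^{-1}\|w\|_{H^1})\big].$$
For $j+1=n$ the prefactor equals one. For $j+1=2<n$ the leading term vanishes and the error is $O(\delta^2)$. □

**Theorem 4.3.** *There is a regular $Y\in V(\mathbb R^d)$ with $\operatorname{ind}F'(Y)=-1$.*

*Proof. Step 1: solenoidal waves.* For $h\in\{1,2\}$, take in the $(x_1,x_2)$ plane
$$k_1=(1,h),\ \ k_2=(1,-h),\ \ k_3=(-2,0),\qquad p_1=(-h,1),\ \ p_2=(h,1),\ \ p_3=(0,1).$$
The field $W=\sum_jp_j\cos(k_j\cdot x)$ is solenoidal. For $\Lambda=A_W$ we find
$$-G_0\Lambda w=\sum_jc_jp_j\sin(k_j\cdot x),\qquad c_j=\frac{w\cdot k_j}{|k_j|^2},$$
so $\tau_2=0$.

For $\{i,j,l\}=\{1,2,3\}$, let $n_l$ be the projection of $(k_l\cdot p_j)p_i+(k_l\cdot p_i)p_j$ onto the orthogonal complement of $k_l$. The component of $G_0\Lambda G_0\Lambda w$ with frequencies $\pm k_l$ is $\frac{c_i+c_j}{2|k_l|^2}n_l\cos(k_l\cdot x)$. Here
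$$n_1=\gamma p_1,\qquad n_2=-\gamma p_2,\qquad n_3=0,\qquad\gamma=\frac{h(3-h^2)}{1+h^2}.$$
It follows that
$$\tau_3w=\sum_l\frac{c_i+c_j}{4|k_l|^2}(p_l\otimes n_l+n_l\otimes p_l)=-\frac{h^2(3-h^2)}{2(1+h^2)^3}\begin{pmatrix}2h^2w_2&(1-h^2)w_1\\(1-h^2)w_1&2w_2\end{pmatrix},\tag{4.2}$$
bordered by zeros if $d=3$. Let $\mathbb T_0\subset\mathbb T$ be the span of the rotations of these tensors and the constant pressure tensors.

*Step 2: some element of $\mathcal N$ takes values in $\mathbb T_0$.* Let $d=3$. Taking $h=1$ shows that $\mathbb T_0$ contains $w\mapsto(e'\cdot w)\,e\otimes e$ whenever $e'\perp e$. Suppose that $(\beta_{ijl})$, symmetric in $i,j$, annihilates $\mathbb T_0$. The quadratic map $e\mapsto\beta(e,e,\cdot)$ is parallel to $e$, so it equals $(c\cdot e)e$ for some vector $c$. The pressure tensors give $c_l=\sum_i\beta_{iil}=0$. Hence $\mathbb T_0=\mathbb T$, and Lemma 4.1 applies.

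Let $d=2$. The matrix in (4.2) is $(1-h^2)A_{e_2}w+2h^2w_2I$. Taking $h=2$ shows that $A_e\in\mathbb T_0$ for all $e\in\mathbb R^2$. It therefore suffices to find a field $Z\in C_0$, not necessarily solenoidal, with $A_Z\in\mathcal N$.

For $\Lambda=A_U$ with $U=(\sin x_1,\cos x_1)$, we compute
$$-G_0\Lambda w=(w_1\sin x_1-w_2\cos x_1)e_2,\qquad\tau_2w=\tfrac12A_{e_2}w-2w_2\,e_2\otimes e_2.$$
The tensors $w\mapsto(e\cdot w)\,e\otimes e$ span the four dimensional space of fully symmetric tensors. Together with the pressure tensors they span the six dimensional space $\mathbb T$. Also, rotation by $\pi$ reverses the sign of $\tau_2$.

Up to pressure, the coefficient from Lemma 4.1 is thus a finite sum $A_{Z_0}+\sum_j\phi_j\tau_2^j$, where $Z_0\in C_0$, $0\le\phi_j\in C_0$, and the $\tau_2^j$ are rotations of $\tau_2$. Since $\mathcal N$ is open, we may assume that $\phi_j=\theta_j^2$ with $\theta_j$ as in Lemma 4.2. Applying that lemma to one summand after another gives $A_Z\in\mathcal N$.

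*Step 3: a solenoidal field.* By Step 2 and openness, $\mathcal N$ contains a finite sum $\sum_j\theta_j^3\tau_3^j$, where the $\tau_3^j$ come from rotated fields $W_j$ of Step 1. Write $W_j=\nabla^\perp\psi_j$ in the plane of $W_j$, with $\psi_j$ periodic. The Schwartz field
$$N^{-1/3}\nabla^\perp\big(\theta_j\,\psi_j(N\cdot)\big)=N^{2/3}\theta_jW_j(N\cdot)+O(N^{-1/3})$$
is solenoidal, and the remainder is uniform in $x$. Apply Lemma 4.2 with $n=3$ to one summand after another, absorbing the remainder into $A_N$. The result is $A_Y\in\mathcal N$ for a solenoidal Schwartz field $Y$. □

## 5. Optimal solutions without multipliers

**Lemma 5.1.** *Let $D=\mathbb R^d$, or let $D=\Omega/\ell$ with $\ell$ small. There are $f^*\in\mathcal V(D)$, a solution $Y^*$ of $F_D(Y)=R_Df^*$, and a closed ball $\mathcal B\subset V(D)$ centred at $Y^*$ with the following properties.*

1. *$\|f^*\|_p\le C$ for $1\le p\le\infty$, with $C$ independent of $\ell$ and $p$.*
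2. *$Y^*$ is the only solution in $\mathcal B$, and $\dim\ker F_D'(Y^*)=1$.*
3. *For $s$ close to $1$, the equation $F_D(Y)=sR_Df^*$ has no solution in $\mathcal B$ on one side of $s=1$, and has two regular solutions on the other side.*

*Proof.* The set $R\,\mathcal V(\mathbb R^d)$ is dense in $V(\mathbb R^d)$. By Theorem 4.3 and the inverse function theorem, there is $f_0\in\mathcal V(\mathbb R^d)$ such that $F(Y)=Rf_0$ has a regular solution $Y_0$ of index $-1$.

Let $P_D$ be the orthogonal projection of $V(\mathbb R^d)$ onto $V(D)$. Then $R_D=P_DR$, $G_D=P_DG$, and $P_D\to I$ strongly as $\ell\to0$. Consider the map
$$Y\mapsto Y+P_DG(Y\otimes Y)-P_DRf_0.$$
Its value at $Y_0$ tends to zero, its derivative there tends to $F'(Y_0)$ in norm, and its second derivative is uniformly bounded. It therefore has zeros tending to $Y_0$, and these lie in $V(D)$. So (2.4), with $f=f_0$, has a regular solution of index $-1$ in each of the domains considered.

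The set $F_D^{-1}([0,2]R_Df_0)$ is compact by Lemma 2.1. Hence there is a finite dimensional space $\mathcal Z\subset\mathcal V(D)$ such that $\operatorname{ran}F_D'(Y)+R_D\mathcal Z=V(D)$ in a neighbourhood of this set. By properness, the map
$$(Y,s,\zeta)\mapsto F_D(Y)-sR_D(f_0+\zeta)$$
is a submersion at all its zeros with $0<s<2$ and $\zeta\in\mathcal Z$ small. By Sard's theorem, there is an arbitrarily small $\zeta$ such that zero is a regular value of $(Y,s)\mapsto F_D(Y)-sh$, where $h=R_D(f_0+\zeta)$.

The zero set in $V(D)\times(0,2)$ is then a one dimensional analytic manifold. It contains a regular point of index $-1$ at $s=1$. Parametrize the component of this point by arclength. Along it, $Y$ is regular exactly when $\dot s\ne0$. The operator
$$\begin{pmatrix}F_D'(Y)&-h\\(\dot Y,\cdot)_{H^1}&\dot s\end{pmatrix}$$
is always invertible, so its index is constant. Where $\dot s\ne0$, its Schur complement is $\dot s+\|\dot Y\|_{H^1}^2/\dot s$. Thus $\operatorname{sign}(\dot s)\operatorname{ind}F_D'(Y)$ is constant on the regular points.

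Suppose that $\dot s$ never changes sign. Then $s$ is strictly monotone, and all regular points have index $-1$. By properness, $s\to0$ at one end of the curve. There $Y\to0$, so the index is $+1$, a contradiction.

Hence $\dot s$ changes sign at an isolated zero, where $s$ has a strict local extremum $s^*$. Let $Y^*$ be the corresponding state and $f^*=s^*(f_0+\zeta)$. The kernel of $F_D'(Y^*)$ is spanned by $\dot Y$, and all solutions near $(Y^*,s^*)$ lie on the curve. This proves the assertions. □

**Theorem 5.2.** *There are $\ell_0,C>0$, depending only on $\Omega$, with the following property. Let $g=0$, $\varepsilon\nu\le\ell_0^2$ and $\alpha>0$. Then there are $v^0\in\mathcal V(\Omega)$, $\delta>0$, and a nonempty open set of $z_d\in\mathbf L^2(\Omega)$ for which problem $(\mathcal P)$ with $Q=Q(v^0,\delta)$ has global solutions, but none of them has multipliers. Moreover,*
$$\|a\|_p+\|b\|_p\le Cm_p\quad(2\le p\le\infty),\qquad\|y\|_\infty\le Cm_\infty\quad\text{for all admissible }y.$$

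*Proof.* We work in scaled variables and use Lemma 5.1. Let $s_k\to1$ from the side with no solution in $\mathcal B$. Let $\delta_k$ be the least $\delta$ for which some $f\in Q(s_kf^*,\delta)$ has a state in $\mathcal B$. The minimum exists by compactness, and
$$0<\delta_k\le|s_k-1|\,\|f^*\|_\infty.$$
The boxes $Q_k=Q(s_kf^*,\delta_k)$ shrink uniformly to $f^*$. Their admissible states therefore accumulate only in the compact set $\mathcal S=F_D^{-1}(R_Df^*)$. In particular, those in $\mathcal B$ tend to $Y^*$.

For large $k$, no admissible state in $\mathcal B$ is regular. Otherwise the inverse function theorem would allow us to move its force slightly towards $s_kf^*$ while keeping a state in $\mathcal B$. This contradicts the minimality of $\delta_k$.

Let $\varphi$ be a unit vector spanning $\ker F_D'(Y^*)$. Since $\mathcal S\setminus\{Y^*\}$ is compact, we can fix $\tau>0$ such that $Y^*$ is the unique point of $\mathcal S$ nearest to $Y^*+\tau\varphi$ in $\mathbf L^2$. Put
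$$Z_d^*=(1+\beta)(Y^*+\tau\varphi)-\beta f^*.$$
The cost is a positive multiple of $\|Y-Z_d\|_2^2+\beta\|f-Y\|_2^2$. For $(f,Z_d)=(f^*,Z_d^*)$, this expression equals $(1+\beta)\|Y-Y^*-\tau\varphi\|_2^2$ plus a constant.

We claim that no global solution has multipliers when $k$ is large and $Z_d$ is close to $Z_d^*$. Otherwise, along a subsequence, there are targets $Z_{d,k}\to Z_d^*$ and global solutions $(Y_k,f_k)$ for $Q_k$ that have multipliers. Comparison with an admissible state in $\mathcal B$ shows that every limit point of $Y_k$ minimizes the limiting cost on $\mathcal S$. Hence $Y_k\to Y^*$.

For large $k$ there is therefore a unit vector $\varphi_k\in\ker F_D'(Y_k)$. By compactness, a subsequence tends to $\pm\varphi$. Passing to the limit in (3.2) gives $(1+\beta)\tau\|\varphi\|_2^2=0$, which is false. This proves the claim.

Fix $k$ so large that also $\delta_k(1+|D|)\le1$. Then the scaled bounds are uniformly bounded in all $\mathbf L^p(D)$, $1\le p\le\infty$, and $\|Y\|_{H^1}\le C$ for all admissible states. This bounds $(Y\cdot\nabla)Y$ in $\mathbf L^{3/2}$, so (2.3) bounds $Y$ in $\mathbf W^{2,3/2}\subset\mathbf W^{1,3}$. Then $(Y\cdot\nabla)Y$ is bounded in $\mathbf L^2$, and $Y$ is bounded in $\mathbf H^2\subset\mathbf L^\infty$. Scaling back completes the proof. □

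Cases 2 and 3 of Theorem 3.1 are thus sharp up to constants. We next specialize to bounds of fixed size.

**Corollary 5.3.** *Fix $M>0$ and $g=0$. Let $\varepsilon^*(\nu)$ be the infimum of those $\varepsilon$ for which some problem $(\mathcal P)$ with $\|a\|_\infty+\|b\|_\infty\le M$ has a local solution without multipliers. For every $\eta>0$ and all small $\nu$,*
$$c(\Omega,M,\eta)\,\nu^{1+\eta}\le\varepsilon^*(\nu)\le C(\Omega)\,\nu/M^2.$$

*Proof.* The upper bound follows from Theorem 5.2 with $p=\infty$. For $p>d$, case 3 of Theorem 3.1 applies whenever $\varepsilon\le c\,\nu^{(p+d)/(p-d)}$. Take $p$ large. □

We do not know whether the factor $\nu^\eta$ can be removed.

## 6. A lower bound for the number of local solutions

**Theorem 6.1.** *There are $\ell_0,c,C>0$, depending only on $\Omega$, with the following property. Let $g=0$ and $\varepsilon\nu\le\ell_0^2$, and let $n$ be an integer with $1\le n\le c(\varepsilon\nu)^{-d/2}$. Then there are $v^0\in\mathcal V(\Omega)$ and $\delta>0$ such that, for $Q=Q(v^0,\delta)$,*
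$$\|a\|_p+\|b\|_p\le Cn^{1/p}m_p\qquad(2\le p\le\infty),$$
*the set $\mathcal T_{ad}$ has at least $2^n$ connected components, and $(\mathcal P)$ has at least $2^n$ local solutions for every $\alpha>0$ and every $z_d$.*

*Proof. Step 1: two building blocks.* By Lemma 5.1, there are $f\in\mathcal V(\mathbb R^d)$ and distinct regular solutions $Y^0,Y^1$ of $F(Y)=Rf$. With $S=x\otimes f$ we have $\operatorname{div}S=f$, and hence $Y^i=G(S-Y^i\otimes Y^i)$.

Write $G=(\Delta-\nabla\operatorname{div})\,\Phi*\operatorname{div}$, where $\Phi$ is the sum of the fundamental solutions of $\Delta$ and $1-\Delta$. The explicit formulas for these show that the convolution kernel of $G$ satisfies
$$|\mathcal K(x)|\le C|x|^{1-d}(1+|x|)^{-2}.\tag{6.1}$$
Two applications of Young's inequality give $Y^i\in C_0$.

Put $\varpi=(1+|x|)^{-d-1}$, so that $|\mathcal K|*\varpi\le C\varpi$. For large $r$, the map $w\mapsto G(1_{|x|>r}Y^i\otimes w)$ is a contraction on both $L^\infty$ and $\varpi L^\infty$. The remaining term $G(S-1_{|x|\le r}Y^i\otimes Y^i)$ belongs to $\varpi L^\infty$. Therefore $|Y^i|\le C\varpi$.

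The operators $GA_{Y^i}$ are compact on $L^\infty$ and on $L^4$. In either space, a kernel element of $I+GA_{Y^i}$ belongs to $V(\mathbb R^d)$ and hence vanishes. So $I+GA_{Y^i}$ is invertible on both spaces.

*Step 2: the effect of the boundary.* Choose $L$ proportional to $1/\ell$ with $B_{5L}\subset D$. Put
$$\omega=(1+\operatorname{dist}(x,B_{2L}))^{-7/8},\qquad X=\omega L^\infty(\mathbb R^d)+L^4(\mathbb R^d),$$
with the norm of a sum space. By (6.1), $G$ is bounded on $X$.

We let $G_D$ act on restrictions to $D$ and extend its values by zero. It is uniformly bounded from $L^2$ to $L^4$ by the energy estimate. It is also uniformly bounded on $L^4$, by (2.3) with $p=4/3$ and the identity $(G_DM,h)=-(M,\nabla R_Dh)$. We claim that
$$\|(G-G_D)M\|_4\le CL^{d/4-1}\|M\|_X\qquad\text{if }\operatorname{supp}M\subset\overline{B_{3L}}.\tag{6.2}$$

To prove this, put $U=\Phi*\operatorname{div}M$ and $\Psi_{ij}=\partial_jU_i-\partial_iU_j$, so that $GM=\operatorname{div}\Psi$. Since $\|M\|_1\le CL^d\|M\|_X$,
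$$|\nabla^j\Psi|\le CL^d|x|^{-d-j}\|M\|_X\qquad(|x|\ge4L,\ j\le3).$$
Let $\chi_L$ be a cutoff at scale $L$ that vanishes on $B_{4L}$ and equals one outside $B_{9L/2}$. The field $z=\operatorname{div}(\chi_L\Psi)$ is solenoidal, and $\|z\|_{W^{2,4}}\le CL^{d/4-1}\|M\|_X$. Since $GM-z\in V(D)$, we have
$$(G-G_D)M=z-R_D(1-\Delta)z.$$
Now (2.3) gives (6.2).

Finally, $\|\omega\|_{L^4(\mathbb R^d\setminus B_{3L})}\to0$ as $L\to\infty$, because $d<7/2$. Hence
$$\|G-G_D\|_{\omega L^\infty\to L^4}\to0.\tag{6.3}$$
It follows that $G_D$ is uniformly bounded on $X$, and that
$$\|G_D(w\otimes w')\|_X\le C\|w\|_X\|w'\|_X.\tag{6.4}$$

*Step 3: approximate solutions.* Choose points $x_1,\dots,x_n\in B_L$ at mutual distances at least $\sigma$. The large constant $\sigma$ will be fixed independently of $n$ and $L$, so this is possible for $n\le c\ell^{-d}$. For $\iota\in\{0,1\}^n$, put
$$Y_\iota=\sum_jY^{\iota_j}(\cdot-x_j),\qquad S_*=\sum_jS(\cdot-x_j),\qquad f_*=\operatorname{div}S_*.$$

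We have $\sum_j\varpi(x-x_j)\le C\omega(x)$. If the point $x_j$ nearest to $x$ is omitted, the sum is at most $C\sigma^{-d-1}$. The cross terms in $Y_\iota\otimes Y_\iota$ are therefore bounded by $C\sigma^{-d-1}\omega$. Together with (6.3), this gives
$$\|Y_\iota+G_D(Y_\iota\otimes Y_\iota-S_*)\|_X\le C\sigma^{-d-1}+o(1)\qquad(L\to\infty),\tag{6.5}$$
uniformly in $n$ and $\iota$.

*Step 4: uniform invertibility.* Let $r$ be large, $\sigma\ge4r$ and $L\ge r$. Truncate the $j$th summand of $Y_\iota$ to $B_r(x_j)$. Let $A$ be the coefficient associated with the truncated sum, and let $\chi$ be the indicator function of the union of these balls. Then $\|A-A_{Y_\iota}\|_\infty\le Cr^{-d-1}$.

Consider $I+\chi GA$ on functions supported in this union, where $\omega=1$. By Step 1, its diagonal blocks have inverses on $L^\infty$ and $L^4$ that are bounded independently of large $r$. Indeed, each such inverse is the restriction of the inverse of a small perturbation of $I+GA_{Y^i}$. By (6.1) and Schur's test, the off-diagonal part has norm at most $Cr^d\sigma^{-d-1}$ on both spaces.

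If this number is small, the identity
$$(I+GA)^{-1}=I-GA(I+\chi GA)^{-1}\chi$$
bounds the inverse on $X$ independently of $r,\sigma,L,n$ and $\iota$. We choose first $r$, then $\sigma$, and then $L$ sufficiently large. By (6.2), the operator $I+G_DA_{Y_\iota}$ then also has a uniformly bounded inverse on $X$.

By (6.4), (6.5) and the contraction principle, the equation $F_D(Y)=R_Df_*$ has a solution $Y_\iota+w_\iota$ with
$$\|w_\iota\|_X\le C\sigma^{-d-1}+o(1).$$
This solution lies in $V(D)$. It is regular, because its linearization is invertible on $X\supset V(D)$. On a fixed ball about $x_j$, it is as close to $Y^{\iota_j}(\cdot-x_j)$ in $L^4$ as we wish, provided $\sigma$ and $L$ are large. Hence the $2^n$ solutions are distinct.

*Step 5: the admissible set.* Surround these solutions by disjoint closed balls in $V(D)$ whose boundaries contain no solution for $f_*$. By Lemma 2.1, for small $\delta>0$ the boundaries contain no state that is admissible for $Q(f_*,\delta)$. Each ball thus determines a nonempty subset of $\mathcal T_{ad}$ that is both open and closed. The cost attains its minimum on this subset, and the minimizer is a local solution.

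For large $\sigma$, the translates of $f$ have disjoint supports, so $\|f_*\|_p=n^{1/p}\|f\|_p$. Taking $\delta(1+|D|)\le1$ and scaling back gives the estimate for the bounds. □

**Remark 6.2.** Keep the bounds of Theorem 5.2 or 6.1 and replace $\varepsilon$ by zero. The admissible states then form the convex set $\{y\in V(\Omega)\cap\mathbf H^2(\Omega):a\le y\le b\}$, and $y=v^0$ satisfies the constraints with margin $\delta$. Both the degeneracy of the constraints and the splitting of the admissible set are therefore caused by the regularization.
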